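\documentclass[aps,pre,onecolumn,showkeys,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\mathrm{e}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Weighted Kolmogorov-Smirnov test:\\ Giving every quantile the same chance}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A weighted Kolmogorov-Smirnov test returns a distance, together with the quantile at which this distance is reached.
We ask for the weight that makes this quantile uniformly distributed under the null hypothesis.
We prove that, in the large-sample limit, every law for this quantile is produced by an essentially unique weight,
and that the same is true conditionally on rejection at any given level.
The uniform law does not come from the inverse variance $1/[u(1-u)]$. It comes from an integrable weight which,
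normalized to unit mass, behaves as $\pi^2/(4u\ln^2u)$ in the tail.
We also obtain the next term, and an asymptotic formula for the weight that spreads false alarms uniformly.
Both are expressed through the survival exponent of a particle in an expanding cage.
\end{abstract}

\keywords{Goodness-of-fit tests, Kolmogorov-Smirnov, Location of the maximum, Aleksandrov problem, Survival probability}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction and motivation}

When a goodness-of-fit (GoF) test rejects a model, one usually wants to know where the model fails.
Tests of the Kolmogorov-Smirnov (KS) type \cite{kolmogorov} come with an answer:
the quantile at which the empirical and theoretical distributions are farthest apart.
This answer is easiest to interpret if, for a correct model, no quantile is designated more often than another.

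The classical test does not have this property, since it points mostly to the core of the distribution.
The standard remedy, which goes back to Anderson and Darling \cite{AD}, is to divide the deviation at each quantile by its standard deviation.
Chicheportiche and Bouchaud \cite{CB} adopted this weighting in order to make the test equally sensitive to all regions,
and computed the Gaussian test law from the survival of a particle in an expanding cage \cite{KR}.
Equal variances, however, do not give equal chances of carrying the maximum.
The tails contain many nearly independent fluctuations, and they end up winning \cite{eicker,jaeschke}:
as the sample grows, the maximizing quantile converges in law to $0$ or $1$ \cite{ferger25}.

Here we ask whether some weight achieves the balance exactly, and what it looks like.
We show that such a weight exists and is unique, as a special case of an inverse theorem valid for an arbitrary target law.
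We then determine its tails. They differ from the inverse variance by the \emph{square} of a logarithm,
because an extreme quantile carries the maximum mainly when all the other quantiles are unusually quiet.
If only the false alarms are to be balanced, a single logarithm appears instead,
and the weight of Ref.~\cite{CB} is recovered as the level of the test tends to zero.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The maximal deviation and its location}

Let $X_1,\dots,X_N$ be independent variables with a continuous distribution function $F$, and let
$\overline Y(u)=N^{-1}\sum_n\mathbf 1_{\{F(X_n)\le u\}}-u$.
As $N\to\infty$, $\sqrt N\,\overline Y$ converges in law to a Brownian bridge $y$.
By a \emph{weight} we mean an upper semicontinuous function $\psi:(0,1)\to[0,\infty)$. We set
\[
K=\sup_{0<u<1}|y(u)|\sqrt{\psi(u)},
\]
and denote by $U$ the point where the supremum is attained, when there is one.

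As in Refs.~\cite{AD,CB}, we use the variables
\begin{equation}\label{eq:change}
\tau=\frac12\ln\frac u{1-u},\qquad Z(\tau)=\frac{y(u)}{\sqrt{u(1-u)}},\qquad \psi(u)=\frac1{u(1-u)\,g(\tau)^2}.
\end{equation}
Then $Z$ is the stationary Ornstein-Uhlenbeck process with covariance $\e^{-|\tau-\tau'|}$, and $K=\sup|Z|/g$.
The function $g:\RR\to(0,\infty]$ is lower semicontinuous, and describes a cage of variable width. The uniform measure becomes
\[
du=m(\tau)\,d\tau,\qquad m(\tau)=2u(1-u)=\frac1{2\cosh^2\tau},\qquad |(\ln m)'|<2 .
\]
In the proofs, the location $U$ and all measures are read in the variable $\tau$.

\subsection*{Survival in a cage of fixed width}

Let $\theta_0(k)$ be the lowest Dirichlet eigenvalue of $-\partial_z^2+z\partial_z$ on $(-k,k)$.
This is the exponent studied in Ref.~\cite{CB}. It is continuous and strictly decreasing, with
\begin{equation}\label{eq:thetalarge}
\theta_0(k)\sim\sqrt{2/\pi}\;k\,\e^{-k^2/2}\qquad(k\to\infty).
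\end{equation}
The semigroup of $Z$ killed at $\pm k$ is self-adjoint for the standard Gaussian measure, and its norm at time $T$ is $\e^{-\theta_0(k)T}$.
All the terms in the spectral expansion of the survival probability are nonnegative, so
\begin{equation}\label{eq:fixed}
\PP\Big[\max_{[0,T]}|Z|\le k\Big]\ge\widetilde A(k)\,\e^{-\theta_0(k)T},
\end{equation}
where $\widetilde A(k)>0$ is the prefactor of Ref.~\cite{CB}.

We shall need the difference between $\theta_0$ and the ground state energy of a free particle:
\begin{equation}\label{eq:D}
D(k)=\frac{\pi^2}{4k^2}-\theta_0(k),\qquad 0<D(k)\le\min\Big(\frac12,\frac{\pi^2}{4k^2}\Big).
\end{equation}
The bound $1/2$ follows from the equivalent Schr\"odinger operator $-\partial_z^2+z^2/4-1/2$.
Positivity follows by using $f(z)=\cos(\pi z/2k)$ as a trial function, since $zff'\le0$. Hence
\begin{equation}\label{eq:J}
J=\int_0^\infty\Big[\frac{\pi^2}{4k^2}-\theta_0(k)\Big]dk
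\end{equation}
is positive and finite. Numerically, $J\approx2.04$.

\subsection*{Balanced weights}

By rescaling $\psi$, the critical value of a test of level $\alpha<1$ can be set to $k_\alpha=1$.
We also allow $\alpha=1$ with $k_1=0$, which amounts to not conditioning on rejection.
Let $\nu$ be a Borel measure on $(0,1)$ with mass $\alpha\in(0,1]$.
We say that $\psi$ \emph{realizes} $\nu$ if, almost surely on $\{K>k_\alpha\}$, the supremum is finite and attained, and
\begin{equation}\label{eq:realize}
\PP[K>k_\alpha,\ U\in\cdot\,]=\nu .
\end{equation}
A weight is \emph{balanced at level $\alpha$} if it realizes $\alpha\,du$.

Several notions of even sensitivity have been considered before.
Goldman and Kaplan \cite{GK} equalize the pointwise rejection probabilities of the order statistics.
Liebl and Reimherr \cite{LR} distribute the expected number of crossings of a differentiable process over a finite partition.
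The aim closest to ours is that of Wang, Wen, and Wu \cite{WWW}, who fitted an empirical penalty
to flatten the distribution of false alarms in a change-point test for climate series.
For a constant weight, the law of the maximum together with its location is used by Ferger \cite{ferger22}.
We know of no earlier result on the existence, uniqueness, or shape of a weight solving Eq.~(\ref{eq:realize}).

The problem also has a geometric meaning. The cage $\{|z|\le g\}$ is a convex set of paths, and $U$ labels the face met by the ray through $Z$.
In finite dimension, recovering a convex body from the law of this face is Aleksandrov's problem, or more generally the Gauss image problem
\cite{aleksandrov,oliker,BLYZZ}. Equation (\ref{eq:realize}) is a version of it on Wiener space.
It is distinct from the inverse first-passage problem \cite{anulova,EJ}, in which one prescribes the first exit time.

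Our contributions are the following three theorems.

\begin{theorem}\label{th:inverse}
Every Borel measure $\nu$ on $(0,1)$ of mass $\alpha\in(0,1]$ is realized by a weight.
If $\psi$ and $\psi'$ both realize $\nu$, then $\psi'=c\psi$ holds $\nu$-almost everywhere for a constant $c>0$, and $c=1$ when $\alpha<1$.
\end{theorem}

\begin{theorem}\label{th:one}
The weight that makes $U$ uniform is unique up to a constant factor. It is continuous, positive, symmetric about $1/2$, and integrable.
If it is normalized by $\int_0^1\psi\,du=1$, then, as $u\to0$,
\begin{equation}\label{eq:one}
\psi(u)=\frac{\pi^2}{4u\,\big[\ell+J\sqrt\ell+o(\sqrt\ell)\big]^2},\qquad \ell=\ln\frac1u .
\end{equation}
\end{theorem}

\begin{theorem}\label{th:alpha}
For each $\alpha<1$, exactly one weight $\psi_\alpha$ is balanced at level $\alpha$. It is continuous, positive, and symmetric about $1/2$.
Its cage $g_\alpha$ satisfies
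\begin{equation}\label{eq:alpha}
\theta_0\big(g_\alpha(\tau)\big)\sim\frac{2\alpha}{1-\alpha}\,u(1-u),
\end{equation}
both as $u\to0$ or $1$ at fixed $\alpha$, and as $\alpha\to0$ uniformly in $u\in(0,1)$.
\end{theorem}

\subsection*{Gaussian estimates}

We use four standard facts. A \emph{cage event} is an event of the form $\{|Z|\le h\text{ on }E\}$, with $h$ a function and $E\subset\RR$.
The letters $c,C$ denote positive constants that may change from line to line, and $\osc_I Z=\max_IZ-\min_IZ$.

\smallskip
\noindent(G1) \emph{Gaussian correlation} \cite{royen}. Two cage events satisfy $\PP[\mathcal A\cap\mathcal B]\ge\PP[\mathcal A]\,\PP[\mathcal B]$.
Equivalently, $\PP[\mathcal A^c\cap\mathcal B]\le\PP[\mathcal A^c]\,\PP[\mathcal B]$.

\smallskip
\noindent(G2) \emph{Anderson's inequality} \cite{anderson}. If $Z=Z^\parallel+Z^\perp$ with independent centered Gaussian terms,
the probability of a cage event does not decrease when $Z$ is replaced by $Z^\perp$.

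\smallskip
\noindent(G3) \emph{Large and small deviations} \cite{bogachev,LS}. On an interval $I$ of length $\delta\le1$,
\[
\PP[\osc_IZ\ge x]\le C\e^{-cx^2/\delta},\qquad \PP\big[\max_I|Z|\ge x\big]\le C\e^{-x^2/4}.
\]
Combined with the Brownian small-ball estimate for $k\le1$, the second bound gives
\[
q(k):=-\ln\PP\big[\max_{[0,1]}|Z|\le k\big]\le Ck^{-2}\e^{-k^2/8}\qquad(k>0).
\]

\smallskip
\noindent(G4) \emph{Pickands' theorem} \cite{pickands}. For fixed $T>0$ and $k\to\infty$,
\[
\PP\big[\max_{[0,T]}|Z|>k\big]\sim T\sqrt{2/\pi}\,k\,\e^{-k^2/2}\sim T\theta_0(k).
\]

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The weighted Brownian bridge: Prescribing the location of the supremum}\label{sec:inverse}

This section proves Theorem~\ref{th:inverse}. It is convenient to write $w=1/g$,
an upper semicontinuous and locally bounded function, so that $K=\sup w|Z|$.

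\subsection*{Absence of ties}

\begin{lemma}\label{lem:ties}
For any weight, almost surely, a positive supremum $K$ is attained at no more than one point.
For each $k>0$, the event that $K$ is attained and equals $k$ has probability zero.
\end{lemma}

\begin{proof}
A continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have nonzero variance,
almost surely attains its supremum at no more than one point \cite[Lemma~2.6]{KP}.
Apply this to $rZ(\tau)$ on $\{(\tau,r):0<|r|\le w(\tau)\}$, which is $\sigma$-compact by semicontinuity.

For the second statement, $K_{[-n,n]}=\max_{[-n,n]}w|Z|$ is a continuous seminorm of the path.
Its distribution function is therefore positive and log-concave on $(0,\infty)$ \cite{bogachev}, hence continuous there.
If $K$ is attained, it equals $K_{[-n,n]}$ for some $n$.
\end{proof}

When $\alpha<1$, we add to $\RR$ an isolated point $\dagger$, meaning ``no rejection,'' and we set $w(\dagger)=Z(\dagger)=1$.
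We extend $\nu$ to a probability measure $\bar\nu$ by giving mass $1-\alpha$ to $\dagger$. When $\alpha=1$, nothing is added and $\bar\nu=\nu$.
In both cases, the supremum of $w|Z|$ over the extended line is $\overline K=\max(K,k_\alpha)$.
By Lemma~\ref{lem:ties}, $w$ realizes $\nu$ if and only if $\overline K$ is almost surely positive, finite,
and attained at a unique point $V$ whose law is $\bar\nu$.

\subsection*{Existence}

Suppose first that $\bar\nu=\sum_ip_i\delta_{v_i}$ has finite support, with all $p_i>0$.
As in the optimal transport approach to Aleksandrov's problem \cite{oliker}, consider the convex function
\begin{equation}\label{eq:functional}
\Phi(\phi)=\EE\max_i\big[\phi_i+\ln|Z(v_i)|\big]-\sum_ip_i\phi_i .
\end{equation}
It is unchanged when a constant is added to all the $\phi_i$, and
\[
\Phi(\phi)\ge(\min_i p_i)(\max_i\phi_i-\min_i\phi_i)-C .
\]
It therefore has a minimizer, which we shift so that $\phi_\dagger=0$ if $\alpha<1$.
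Ties have probability zero, so $\Phi$ is differentiable and $\partial_i\Phi=\PP[\text{the maximum is at }v_i]-p_i$.
Thus $w(v_i)=\e^{\phi_i}$, with $w=0$ elsewhere, realizes $\nu$.

For general $\nu$, choose finitely supported measures $\nu_n$ of mass $\alpha$ converging weakly to $\nu$.
Let $w_n$ realize $\nu_n$, with statistic $K_n$ and location $V_n$. If $\alpha=1$, scale $w_n$ so that $\PP[K_n>1]=1/2$.
In all cases $\PP[K_n>1]$ is a fixed number less than $1$. Since $K_n\ge w_n(\tau)|Z(\tau)|$, the $w_n$ are uniformly bounded.

We now take the limit of the subgraphs, as is done for the inverse first-passage problem \cite{anulova}.
By compactness of hypo-convergence \cite[Theorem~7.6]{RW}, along a subsequence there is a bounded upper semicontinuous $w\ge0$ such that:
\begin{itemize}
\item[(i)] $\limsup w_n(\tau_n)\le w(\tau)$ whenever $\tau_n\to\tau$;
\item[(ii)] every $\tau$ is the limit of some $\tau_n$ with $w_n(\tau_n)\to w(\tau)$.
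\end{itemize}
The pairs $(Z,V_n)$ are tight because their marginals are.
Passing to a further subsequence and using Skorokhod's representation, we get copies $(Z_n,V_n)$ that converge almost surely to a pair $(Z,V)$,
with $Z_n\to Z$ locally uniformly and $V$ of law $\bar\nu$.
Let $\overline K$ be the supremum of $w|Z|$ on the extended line. Properties (ii) and (i) give, in turn,
\[
\overline K\le\liminf\overline K_n\le\limsup w_n(V_n)|Z_n(V_n)|\le w(V)|Z(V)|\le\overline K .
\]
So $\overline K_n\to\overline K$, and $\overline K$ is finite and attained at $V$.
If $\alpha<1$, then $\overline K\ge1$. If $\alpha=1$, then $\PP[K\ge1]\ge1/2$, so $w$ is not identically zero and $K>0$ almost surely.
By Lemma~\ref{lem:ties} the maximizer is unique, and $w$ realizes $\nu$.

\subsection*{Uniqueness}

Let $w$ and $w'$ realize $\nu$, and evaluate both on the same path.
Both are positive $\bar\nu$-almost everywhere, so $f=w'/w$ is defined there.
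Testing each supremum at the maximizer of the other gives
\[
f(V)\le\overline K{}'/\overline K\le f(V').
\]
The two extreme terms have the same law, so they are almost surely equal.
Then $V$ also maximizes $w'|Z|$, and therefore $V=V'$ almost surely.

It remains to show that $\overline K{}'/\overline K$ is deterministic.
This is clear if $\bar\nu$ is a point mass, so we exclude that case.
Let $\chi$ be a smooth compactly supported function, with $\chi(\dagger)=0$.
Along the line $t\mapsto Z+t\chi$, the functions $\overline K$ and $\overline K{}'$ are Lipschitz.
Almost surely they do not vanish on this line. For $\alpha<1$ they are at least $1$.
For $\alpha=1$, both weights are positive at two fixed points, and almost surely no $t$ makes $Z+t\chi$ vanish at both.

By the Cameron-Martin and Fubini theorems, for almost every $Z$ and almost every $t$, the path $Z+t\chi$ has a common maximizer $v=V=V'$.
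The function $s\mapsto\overline K(Z+s\chi)$ lies above $w(v)|Z(v)+s\chi(v)|$ and touches it at $s=t$, and likewise for $\overline K{}'$.
Consequently, for almost every $t$,
\[
\frac{d}{dt}\ln\overline K=\frac{\chi(v)}{Z(v)+t\chi(v)}=\frac{d}{dt}\ln\overline K{}' .
\]
The ratio $\overline K{}'/\overline K$ is thus constant along the line.
The functions $\chi$ are dense in the Cameron-Martin space $H^1(\RR)$ of $Z$.
A measurable function invariant under such a set of shifts is almost surely constant, by the Gaussian zero-one law \cite[Sec.~2.5]{bogachev}.
Hence $f$ is constant $\bar\nu$-almost everywhere. If $\alpha<1$, the constant is $f(\dagger)=1$. This proves Theorem~\ref{th:inverse}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Balanced weights: Shape of the cage}

From now on $\nu=\alpha\,m(\tau)\,d\tau$, and $g$ is the cage of any weight that realizes $\nu$. We write
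\[
L=L(\tau)=-\ln[\alpha\,m(\tau)],\qquad \Sigma(\kappa)=-\ln\PP[K\le\kappa],\qquad g_*=\inf g .
\]
Since $K$ is almost surely finite and $K\ge|Z(\tau)|/g(\tau)$, we have $g_*>0$.
For $\alpha<1$, the inequality $\PP[|Z(\tau)|>g(\tau)]\le\alpha$ bounds $g_*$ from below uniformly in $\alpha\le\alpha_0<1$.

\subsection*{Continuity of the walls}

\begin{lemma}\label{lem:cont}
The function $g$ is finite and continuous. For all $\kappa>0$,
\begin{equation}\label{eq:lower}
\Sigma(\kappa)\ge\int_\RR\theta_0\big(\kappa g(\tau)\big)\,d\tau\ge c\kappa^{-2}-\tfrac12 .
\end{equation}
Moreover, for $\delta=|\sigma-\tau|\le1$,
\begin{equation}\label{eq:modulus}
|g(\sigma)-g(\tau)|\le C\sqrt\delta\,\big[1+|\tau|+\ln(1/\delta)\big].
\end{equation}
\end{lemma}

\begin{proof}
For a closed interval $I$, the minimum $g_I=\min_Ig$ is finite because $\nu(I)>0$.
Let $I$ have length $\delta\le1$, let $I'$ be one of its closed halves, and put $\Delta=g_{I'}-g_I\ge0$.
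If $U\in I'$, then $\max_I|Z|\ge Kg_{I'}$, whereas $\min_I|Z|\le Kg_I$. So $\osc_IZ\ge K\Delta$, and (G3) gives, for every $\kappa>0$,
\begin{equation}\label{eq:halving}
\nu(I')\le\PP[K\le\kappa]+C\e^{-c\kappa^2\Delta^2/\delta}.
\end{equation}
Since $g$ is finite at four distinct points, $\PP[K\le\kappa]\le C\kappa^4$.
Choose $\kappa=c\,\nu(I')^{1/4}$, so that this term is at most $\nu(I')/2$.
For $I$ in a bounded region, this yields $\Delta\le C\delta^{1/4}\sqrt{\ln(2/\delta)}$.

Now fix $\tau\in I$ and halve $I$ repeatedly, always keeping a half that contains $\tau$.
By lower semicontinuity, the successive minima increase to $g(\tau)$.
Summing the bounds on $\Delta$ gives $g(\tau)-g_I\le C\delta^{1/4}\sqrt{\ln(2/\delta)}$ for every $\tau\in I$. Thus $g$ is finite and continuous.

Next, partition $[-T,T]$ into intervals $I_j$, and replace $g$ on $I_j$ by its maximum there.
The survival probability in this larger cage is a matrix element of a product of killed semigroups.
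It is at most the product of their norms, namely $\prod_j\exp[-|I_j|\,\theta_0(\kappa\max_{I_j}g)]$.
Refining the partition and letting $T\to\infty$ proves the first inequality in Eq.~(\ref{eq:lower}).
The second follows by restricting the integral to $[0,1]$ and using Eq.~(\ref{eq:D}).

We may now take $\kappa^{-2}=C\ln[2/\nu(I')]$ in Eq.~(\ref{eq:halving}), which gives $\Delta\le C\sqrt\delta\,\ln[2/\nu(I')]$.
Since $\nu(I')\ge c\delta\e^{-2|\tau|}$, the same summation proves Eq.~(\ref{eq:modulus}).
\end{proof}

By continuity, the uniqueness in Theorem~\ref{th:inverse} holds at every point. Time reversal then shows that $g$ is even.
Only integrability and the asymptotic formulas remain to be proved.

\subsection*{A spike on a quiet background}

For the maximum to sit near a remote point $\tau$, the process must make a spike of some height $\kappa g(\tau)$ there,
and stay within $\kappa g$ elsewhere. This suggests introducing the optimal cost
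\begin{equation}\label{eq:Lambda}
\Lambda(G)=\inf_{\kappa>0}\Big[\tfrac12\kappa^2G^2+\Sigma(\kappa)\Big],\qquad G\ge0,
\end{equation}
which is finite and nondecreasing. The next lemma shows that $\Lambda(g)\approx L$ when $\alpha=1$.

\begin{lemma}\label{lem:spike}
(a) For any $\alpha$, if $L$ exceeds a threshold that depends only on a lower bound for $g_*$, then for all positive $\kappa\ge k_\alpha$,
\begin{equation}\label{eq:spike}
\tfrac12g(\tau)^2(\kappa+L^{-2})^2+\Sigma(\kappa)\ge L-7\ln L .
\end{equation}
(b) For $\alpha=1$ and large $|\tau|$, we have $1\le g(\tau)\le CL$ and
\begin{equation}\label{eq:selfcons}
\Lambda\big(g(\tau)-1\big)-7\ln L\le L\le\Lambda\big(g(\tau)\big)+8\ln L .
\end{equation}
\end{lemma}

\begin{proof}
(a) If Eq.~(\ref{eq:spike}) fails, there is $x>g(\tau)(\kappa+L^{-2})$ with $x^2/2+\Sigma(\kappa)<L-7\ln L$. In particular $x\le\sqrt{2L}$.
Write $Z(\sigma)=\e^{-|\sigma-\tau|}Z(\tau)+Z^\perp(\sigma)$, with $Z^\perp$ independent of $Z(\tau)$. Consider the event
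\[
x\le|Z(\tau)|\le x+1,\qquad |Z^\perp|\le\kappa g\ \text{ on }\RR .
\]
By (G2), its probability is at least $c(1+x)^{-1}\e^{-x^2/2-\Sigma(\kappa)}\ge cL^{13/2}\e^{-L}$.
On this event, for $|\sigma-\tau|>R=3\ln L$ and $L$ large,
\[
\frac{|Z(\sigma)|}{g(\sigma)}\le\kappa+\frac{(x+1)L^{-3}}{g_*}\le\kappa+L^{-2}<\frac{|Z(\tau)|}{g(\tau)} .
\]
So $K>k_\alpha$ and $|U-\tau|\le R$. But $\nu([\tau-R,\tau+R])\le\e^{2R-L}=L^6\e^{-L}$, which is a contradiction for large $L$.

(b) Here $L=2|\tau|+O(1)$. Let $I=[\tau,\tau+L^{-4}]$ and $G=g_I$, so that $G\ge g(\tau)-1$ by Eq.~(\ref{eq:modulus}).
Outside an event of probability $C\e^{-cL^2}$, we have $\osc_IZ\le1/L$ and $j/L\le|Z(\tau)|<(j+1)/L$ for some integer $0\le j\le L^2$.
If moreover $U\in I$, then $K\le\kappa_j=(j+2)/(LG)$. By (G1),
\[
\PP\big[|Z(\tau)|\ge j/L,\ K\le\kappa_j\big]\le\e^{-(\kappa_jG-2/L)^2/2-\Sigma(\kappa_j)}\le C\e^{-\Lambda(G)},
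\]
where the last step uses $\kappa_jG\le L+1$. Summing over $j$,
\[
cL^{-4}\e^{-L}\le\nu(I)\le CL^2\e^{-\Lambda(G)}+C\e^{-cL^2},
\]
so $\Lambda(G)\le L+7\ln L$. Equation (\ref{eq:lower}) gives $\Lambda(G)\ge cG-1/2$, and hence $g(\tau)\le CL$.

If $\kappa g(\tau)\ge\sqrt{2L}$, then $\frac12\kappa^2g(\tau)^2+\Sigma(\kappa)\ge L$.
For smaller $\kappa$, the bound $g(\tau)\le CL$ shows that deleting $L^{-2}$ changes the left side of Eq.~(\ref{eq:spike}) by $o(1)$.
Thus $\Lambda(g(\tau))\ge L-8\ln L$. This also forces $g(\tau)\to\infty$, and the lemma follows.
\end{proof}

\subsection*{Survival in a narrow cage with rough walls}

To use Eq.~(\ref{eq:selfcons}), we need $\Sigma(\kappa)$ as $\kappa\to0$.
For regular weights the leading term is classical \cite{LS}.
We need an error smaller than the second term, for walls that are only known to be H\"older continuous.

\begin{lemma}\label{lem:narrow}
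Let $k:[0,1]\to(0,\infty)$ satisfy $k(0)=a\le1$ and $|\ln k(\sigma)-\ln k(\tau)|\le C_0|\sigma-\tau|^{9/20}$.
Then, with $C$ depending only on $C_0$,
\[
-\ln\PP\big[|Z|\le k\text{ on }[0,1]\big]\le\int_0^1\frac{\pi^2}{4k(\tau)^2}\,d\tau+Ca^{-7/8}.
\]
\end{lemma}

\begin{proof}
Let $\delta=1/\lceil a^{-5/2}\rceil$. Define $\ln h$ by interpolating $\ln k$ linearly on the grid of mesh $\delta$, and subtracting $C_0\delta^{9/20}$.
Then $h\le k$, $ca\le h\le Ca$, and
\begin{equation}\label{eq:h}
h^{-2}\le k^{-2}+Ca^{-7/8},\qquad |h'|\le Ca\,\delta^{-11/20}\le Ca^{-3/8}.
\end{equation}
Let $b(x)=-\pi\tan(\pi x/2)$, and let $\xi$ solve $d\xi=h^{-2}b(\xi)\,d\tau+\sqrt2\,h^{-1}dB$, with initial density $\cos^2(\pi x/2)$ on $(-1,1)$.
This is a deterministic time change of Brownian motion conditioned to stay in $(-1,1)$.
It never leaves this interval, and it keeps the same density at all times. In particular,
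\[
\EE[b(\xi)^2]=\pi^2,\qquad \EE[\xi\,b(\xi)]=-1,\qquad\EE[\xi^2]\le1 .
\]
The process $h\xi$ stays in the cage, has noise $\sqrt2\,dB$, and has drift $b(\xi)/h+h'\xi$.
The Ornstein-Uhlenbeck drift at the same point is $-h\xi$.
By Girsanov's theorem, the relative entropy $H$ of the law of $h\xi$ with respect to that of $Z$ satisfies
\begin{align*}
H&\le\ln\frac{\sqrt{2\pi}}{h(0)}+\frac{h(0)^2}2+\frac14\int_0^1\EE\Big[\Big(\frac{b(\xi)}h+(h+h')\xi\Big)^2\Big]d\tau\\
&\le C+\ln\frac1a+\int_0^1\Big[\frac{\pi^2}{4h^2}-\frac{h+h'}{2h}+\frac{(h+h')^2}4\Big]d\tau ,
\end{align*}
where the terms outside the integral come from the initial laws.
We have $\int_0^1h'/h=O(1)$, so Eq.~(\ref{eq:h}) bounds $H$ by the right side of the lemma.
Finally, by Jensen's inequality, an event that is certain for $h\xi$ has probability at least $\e^{-H}$ for $Z$.
\end{proof}

\subsection*{Tails of the balanced weights}

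\paragraph*{$\boxed{\alpha=1}$}
We prove Theorem~\ref{th:one} by going back and forth between $g$ and $\Sigma$. Write $\langle\tau\rangle=1+|\tau|$.

\emph{Order of magnitude.}
If $g\ge c\langle\tau\rangle^\gamma$, then (G1) and (G3), applied to unit intervals, give
\begin{equation}\label{eq:boot}
\Sigma(\kappa)\le C\kappa^{-2}\sum_{n\ge1}n^{-2\gamma}\e^{-c\kappa^2n^{2\gamma}}.
\end{equation}
Fixing $\kappa$ in Eq.~(\ref{eq:Lambda}) shows that $\Lambda(G)\le CG^2$ for large $G$. By Eq.~(\ref{eq:selfcons}), we may take $\gamma=1/2$.
Then $\Sigma(\kappa)\le C\kappa^{-3}$ for $\kappa\le1$, so $\Lambda(G)\le CG^{6/5}$, and we may take $\gamma=5/6$.
The series $\sum n^{-2\gamma}$ now converges, so $\Sigma(\kappa)\le C\kappa^{-2}$ and $\Lambda(G)\le CG$. With Lemma~\ref{lem:spike}(b), we conclude that
\begin{equation}\label{eq:linear}
c\langle\tau\rangle\le g(\tau)\le C\langle\tau\rangle .
\end{equation}
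Hence $\int_0^1\psi\,du=2\int_\RR g^{-2}d\tau$ is finite, and we normalize it to $1$.
Equations (\ref{eq:modulus}) and (\ref{eq:linear}) also show that $\ln g$ is H\"older continuous of order $9/20$ on unit intervals, with a uniform constant.

\emph{Leading term.}
With this normalization, Eq.~(\ref{eq:lower}) reads
\begin{equation}\label{eq:Slow}
\Sigma(\kappa)\ge\frac{\pi^2}{8\kappa^2}-\int_\RR D\big(\kappa g(\tau)\big)\,d\tau .
\end{equation}
The integral is at most $C/\kappa$, by Eqs.~(\ref{eq:D}) and (\ref{eq:linear}).
For the converse bound, fix a small $\varepsilon>0$ and let $T=\lceil\varepsilon/\kappa\rceil$, so that $\kappa g\le1$ on $[-T,T]$ for small $\kappa$.
Apply Lemma~\ref{lem:narrow} on each unit interval of $[-T,T]$, and combine the results with (G1).
The errors add up to at most $C\sum_{n=1}^T(\kappa n)^{-7/8}\le C\varepsilon^{1/8}/\kappa$. Thus
\begin{equation}\label{eq:Sup}
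\Sigma(\kappa)\le\frac{\pi^2}{4\kappa^2}\int_{-T}^Tg^{-2}d\tau+\frac{C\varepsilon^{1/8}}\kappa+\Sigma_{\rm out},
\end{equation}
where $\Sigma_{\rm out}=-\ln\PP[|Z|\le\kappa g\text{ on }|\tau|\ge T]$. By (G1) and (G3),
\begin{equation}\label{eq:out}
\Sigma_{\rm out}\le C\sum_{n\ge T}(\kappa n)^{-2}\le\frac C{\varepsilon\kappa}.
\end{equation}
Therefore $\Sigma(\kappa)=\pi^2/(8\kappa^2)+O(1/\kappa)$. The substitution $\kappa=t\sqrt{\pi/(2G)}$ gives
\begin{equation}\label{eq:saddle}
\frac{\kappa^2G^2}2+\frac{\pi^2}{8\kappa^2}=\frac{\pi G}4\,(t^2+t^{-2}).
\end{equation}
As $G\to\infty$, the infimum in Eq.~(\ref{eq:Lambda}) is thus approached at $t\to1$, and $\Lambda(G)\sim\pi G/2$.
Equation (\ref{eq:selfcons}) now gives $g(\tau)\sim4|\tau|/\pi$.

\emph{Second term.}
We have just shown that $\kappa g(s/\kappa)\to4|s|/\pi$ as $\kappa\to0$. By dominated convergence,
\[
\kappa\int_\RR D\big(\kappa g(\tau)\big)\,d\tau\longrightarrow\int_\RR D(4|s|/\pi)\,ds=\frac{\pi J}2 .
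\]
To refine the upper bound, take a subdivision $\varepsilon=s_0<\dots<s_r$ and a number $\eta\in(0,1)$.
For small $\kappa$, the width $\kappa g$ is at least $k_j=(1-\eta)4s_j/\pi$ on $s_j\le\kappa|\tau|\le s_{j+1}$.
We use Eq.~(\ref{eq:fixed}) on these blocks, Eq.~(\ref{eq:out}) beyond $s_r$, and (G1) to combine them:
\[
\Sigma_{\rm out}\le2\sum_{j<r}\Big[\frac{s_{j+1}-s_j}\kappa\,\theta_0(k_j)-\ln\widetilde A(k_j)\Big]+\frac C{s_r\kappa}.
\]
Let $\kappa\to0$, then refine the subdivision and let $\eta\to0$ and $s_r\to\infty$. This gives
\[
\limsup_{\kappa\to0}\kappa\,\Sigma_{\rm out}\le2\int_\varepsilon^\infty\theta_0(4s/\pi)\,ds .
\]
On the other hand,
\[
\frac{\pi^2}{4\kappa^2}\int_{|\tau|>T}g^{-2}d\tau\sim\frac2\kappa\int_\varepsilon^\infty\frac{\pi^2\,ds}{4(4s/\pi)^2}.
\]
Inserting both in Eq.~(\ref{eq:Sup}), we find
\[
\limsup_{\kappa\to0}\kappa\Big[\Sigma(\kappa)-\frac{\pi^2}{8\kappa^2}\Big]\le C\varepsilon^{1/8}-2\int_\varepsilon^\infty D(4s/\pi)\,ds .
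\]
As $\varepsilon\to0$, this matches the lower bound (\ref{eq:Slow}). Hence, using Eq.~(\ref{eq:saddle}) again,
\begin{equation}\label{eq:twoterm}
\Sigma(\kappa)=\frac{\pi^2}{8\kappa^2}-\frac{\pi J}{2\kappa}+o\Big(\frac1\kappa\Big),\qquad
\Lambda(G)=\frac{\pi G}2-J\sqrt{\frac{\pi G}2}+o(\sqrt G).
\end{equation}
Solving Eq.~(\ref{eq:selfcons}) gives $\pi g/2=L+J\sqrt L+o(\sqrt L)$.
Since $L=\ell+O(1)$ as $u\to0$, this is Eq.~(\ref{eq:one}), and Theorem~\ref{th:one} is proved.

\paragraph*{$\boxed{\alpha<1}$}
We now prove Theorem~\ref{th:alpha}, and we index $g$, $K$, and $U$ by the level.
It suffices to work along sequences $(\alpha,\tau)$ of two kinds: $\alpha$ fixed and $|\tau|\to\infty$, or $\alpha\to0$ and $\tau$ arbitrary.
In both cases $L\to\infty$ and $\alpha\le\alpha_0<1$.

\emph{First bounds.}
Taking $\kappa=1$ in Eq.~(\ref{eq:spike}), with $\Sigma(1)=-\ln(1-\alpha)$, gives
\begin{equation}\label{eq:apriori}
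g_\alpha(\tau)\ge[1-o(1)]\sqrt{2L}\qquad(L\to\infty),
\end{equation}
uniformly in $\alpha\le\alpha_0$. In particular $g_\alpha^2\ge cL$ everywhere. By (G3),
\[
\sum_{n\in\mathbb Z}\PP\Big[\max_{[n,n+1]}|Z|/g_\alpha>\tfrac12\Big]\le C\alpha^c .
\]
If $\alpha\to0$, this shows that $\PP[K_\alpha>1/2]\to0$.
If $\alpha$ is fixed, the Borel-Cantelli lemma shows that $K_\alpha$ is attained whenever it exceeds $1/2$.
Lemma~\ref{lem:ties} then excludes an atom at $1$. In both cases,
\begin{equation}\label{eq:noatom}
\PP[K_\alpha\le1+\eta]=1-\alpha+o(1)\quad\text{whenever }\eta\to0,\text{ with either sign.}
\end{equation}

\emph{A comparison principle.}
The estimate (G4) concerns constant walls, whereas $g_\alpha$ might oscillate on small scales.
We control this by comparing the solution with its translates, in the spirit of the sliding method \cite{BN}.
For $\alpha'=\alpha\e^{2\varepsilon}<1$, we claim that
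\begin{equation}\label{eq:slide}
g_{\alpha'}(\tau+s)\le g_\alpha(\tau)\qquad\text{for all }\tau\in\RR,\ |s|\le\varepsilon .
\end{equation}
By stationarity, the cage $\hat g=g_{\alpha'}(\cdot+s)$ realizes the measure $\hat\nu$ of density $\alpha'm(\tau+s)$, which is strictly larger than $\alpha m(\tau)$.
Let $E$ be the open set $\{g_\alpha<\hat g\}$. If $\hat K>1$ and $\hat U\in E$, then $K_\alpha>\hat K>1$.
Moreover $U_\alpha\in E$, because $|Z|/g_\alpha\le\hat K$ outside $E$.
Hence $\hat\nu(E)\le\nu(E)$, which forces $E$ to be empty. This proves the claim.

For a fixed $\lambda>0$, define $G$ by
\[
\theta_0(G)=\lambda\,\frac\alpha{1-\alpha}\,m(\tau),
\]
so that $G\sim\sqrt{2L}$ by Eq.~(\ref{eq:thetalarge}).
We show that eventually $g_\alpha(\tau)<G$ if $\lambda<1$, and $g_\alpha(\tau)>G$ if $\lambda>1$.
Since $\theta_0$ is decreasing, this is Eq.~(\ref{eq:alpha}). Below, $\varepsilon>0$ is small and fixed.

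\emph{The cage is not too wide.}
Suppose that $\lambda<1$ and that $g_\alpha(\tau)\ge G$ along a subsequence.
Put $\beta=\alpha\e^{-2\varepsilon}$, $I=[\tau,\tau+\varepsilon]$, and $M=\max_I|Z|$. By Eq.~(\ref{eq:slide}), $g_\beta\ge G$ on $I$.
If $K_\beta>1$ and $U_\beta\in I$, then $M\ge K_\beta G>G$. In that case either $M>G+1$ or $K_\beta\le1+1/G$.
By (G1), (G4), and Eq.~(\ref{eq:noatom}),
\begin{align*}
\varepsilon\alpha\e^{-4\varepsilon}m(\tau)\le\beta\int_Im
&\le\PP[M>G+1]+\PP[M>G]\,\PP[K_\beta\le1+1/G]\\
&=[1+o(1)]\,(1-\beta)\,\varepsilon\,\theta_0(G).
\end{align*}
Thus $\e^{-4\varepsilon}\le[1+o(1)]\,\lambda(1-\beta)/(1-\alpha)$, which is false for small $\varepsilon$.

\emph{The cage is not too narrow.}
Suppose that $\lambda>1$ and that $g_\alpha(\tau)\le G$ along a subsequence. Put $\beta=\alpha\e^{2\varepsilon}$.
By Eq.~(\ref{eq:slide}), $g_\beta\le G$ on $I^+=[\tau-\varepsilon,\tau+\varepsilon]$.
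Let $I$ be obtained by removing a length $\varepsilon^2$ at each end of $I^+$. Let $M=\max_I|Z|$, and let $d(\sigma)$ be the distance from $\sigma$ to $I$.

Write $Z=Z^\parallel+Z^\perp$, where $Z^\parallel$ is the conditional expectation of $Z$ given its restriction to $I$.
The Markov property gives $|Z^\parallel|\le M\e^{-d}$. Set $h=g_\beta-(G+1)\e^{-d}$.
If $G<M\le G+1$ and $|Z^\perp|\le h$ outside $I^+$, then $K_\beta>1$ and $U_\beta\in I^+$. By independence and (G2),
\begin{equation}\label{eq:narrowside}
\beta\int_{I^+}m\ge\PP[G<M\le G+1]\;\PP\big[|Z|\le h\text{ outside }I^+\big].
\end{equation}
Where $\varepsilon^2\le d\le G$, we have $L(\sigma)\sim L(\tau)$, so Eq.~(\ref{eq:apriori}) gives $h\ge[1-\e^{-\varepsilon^2}-o(1)]\,G$.
By (G3), the probability that $|Z|$ exceeds $h$ in this region tends to zero.
Where $d>G$, we have $h\ge[1-o(1)]\,g_\beta$, because $g_\beta$ is bounded below.
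By Eq.~(\ref{eq:noatom}), the last factor in Eq.~(\ref{eq:narrowside}) is therefore at least $1-\beta-o(1)$. With (G4), we obtain
\[
2\varepsilon\alpha\e^{4\varepsilon}m(\tau)\ge[1-o(1)]\,2\varepsilon(1-\varepsilon)(1-\beta)\,\theta_0(G).
\]
Thus $\e^{4\varepsilon}\ge[1-o(1)]\,\lambda(1-\varepsilon)(1-\beta)/(1-\alpha)$, which is again false for small $\varepsilon$.
Theorem~\ref{th:alpha} is proved.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Back to finite samples and conclusion}

Let $\psi$ be balanced at a level $\alpha\in(0,1]$. Let $K^{(N)}=\sup_u\sqrt{N\psi(u)}\,|\overline Y(u)|$,
and let $U^{(N)}$ be a point where this supremum is reached, possibly as a one-sided limit.
By Theorems~\ref{th:one} and \ref{th:alpha}, $\psi\le C/\rho^2$, where $\rho(u)^2=-u(1-u)\ln[u(1-u)]$.
The function $\rho$ increases near $0$, decreases near $1$, and satisfies
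\[
\int_0^1\exp\Big[-\frac{c\,\rho(u)^2}{u(1-u)}\Big]\frac{du}{u(1-u)}<\infty\qquad\text{for all }c>0 .
\]
Under these conditions, the Chibisov-O'Reilly theorem \cite{oreilly} states that $\sqrt N\,\overline Y/\rho$ converges in law to $y/\rho$ in the uniform norm.
The same is then true of $\sqrt{N\psi}\,\overline Y$. Its limit is continuous, vanishes at both ends, and has a unique point of largest absolute value.
Hence $(K^{(N)},U^{(N)})$ converges in law to $(K,U)$, and for $0\le a<b\le1$,
\begin{equation}\label{eq:finite}
\PP\big[K^{(N)}>k_\alpha,\ a\le U^{(N)}\le b\big]\longrightarrow\alpha\,(b-a).
\end{equation}
Unlike the variance-weighted test, a balanced test thus has a nondegenerate limit law without any cutoff or $N$-dependent normalization.

For $\alpha<1$, the test accepts when $|\overline Y(u)|\le g_\alpha\sqrt{u(1-u)/N}$ for all $u$.
Inverting Eq.~(\ref{eq:alpha}) with the help of Eq.~(\ref{eq:thetalarge}) makes this band explicit:
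\begin{equation}\label{eq:final}
\boxed{\,g_\alpha^2=2\mathcal L+\ln\frac{\mathcal L}\pi+o(1),\qquad \mathcal L=\ln\frac{1-\alpha}{\alpha\,u(1-u)}\,}
\end{equation}
in the tails at fixed $\alpha$, and uniformly in $u$ as $\alpha\to0$.
At the $5\%$ level, and dropping the $o(1)$ term, the half-width is about $3.0$ standard deviations at the median and $4.6$ at $u=10^{-3}$.

Two consequences follow. First, $2\ln(1/\alpha)\,\psi_\alpha(u)\to1/[u(1-u)]$ as $\alpha\to0$, locally uniformly on $(0,1)$.
This gives a precise sense in which the weight of Refs.~\cite{AD,CB} treats all quantiles equally: it is the balanced weight for infinitely rare false alarms.
Second, no weight can be balanced at two different levels, even if it is rescaled.
Indeed $\psi_\alpha(u)\sim1/(2u\ell)$ for every $\alpha<1$, so two of these weights can only be proportional if they are equal,
and none of them is proportional to the weight (\ref{eq:one}).
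In particular, $U$ can never be both uniform and independent of $K$.

We have no closed form for the core of $\psi_\alpha$ at fixed $\alpha$. It is, however, the limit of the convex problems (\ref{eq:functional}),
in the sense of Sec.~\ref{sec:inverse}, since every subsequential limit is balanced and the balanced weight is unique.
Also, the convergence in Eq.~(\ref{eq:finite}) is slow. For $\alpha<1$, the smallest observation triggers a rejection by itself
when its quantile is below $1/(3N\ln N)$ and $N$ is large, and this event has probability of order $1/\ln N$.
At moderate $N$, the critical value should therefore be calibrated on the empirical process itself.
No such correction is needed for the change-point problem with independent Gaussian noise of known variance.
There the centered partial sums form a sampled Brownian bridge, and Theorem~\ref{th:inverse} gives an exact penalty of the kind sought in Ref.~\cite{WWW}, for every series length.

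In conclusion, the law of the maximizing quantile can be chosen freely, and it determines the weight.
The choices that treat all quantiles alike are described by Eqs.~(\ref{eq:one}) and (\ref{eq:final}).
We leave open whether the balanced weights are smooth, and whether exact balance can be achieved for the empirical process at finite $N$.

\end{document}
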